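# Algorithmic Stability at the Observed Sample: A Determinant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the matrix of worst-case sensitivities in stability bounds can be replaced by a matrix evaluated at the data actually drawn, and we show that it can. Pair each of $n$ training observations with an independent test observation, and let $u_i$ be the test loss minus the training loss in the $i$th pair. If a random symmetric matrix $H$ bounds the influence of each group of observations on its own losses, then for every $\lambda>0$,
$$
\mathbb E\Big[\mathbf 1_{\{\lambda H\prec I\}}\det(I-\lambda H)^{1/2}\exp\Big(\lambda\sum_i u_i-\lambda^2\sum_i(u_i)_+^2\Big)\Big]\le1 .
$$
The matrix may depend on all the data and have entries of both signs. The hypothesis is one-sided and may be imposed on an arbitrary event. Both the exponent $1/2$ and the coefficient of $\lambda^2$ are optimal. The proof rests on a new multivariate ballot inequality. For gradient descent on smooth convex losses, $H$ can be taken to be a Gram matrix of gradients along a single run. We deduce dimension-free sub-Gaussian excess-risk bounds for gradient descent and for strongly convex empirical minimization. Their leading statistical term involves only the gradient covariance $\Sigma$ at the optimum, through $\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)$, with no condition number.

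## 1 Introduction

An algorithm that reacts little to its training data cannot overfit much. High-probability versions of this principle usually measure the reaction on the worst possible sample, although only one sample is ever drawn. We study bounds in which it is measured where the algorithm was run.

Let $S=(Z_1,\dots,Z_n)\sim\mathrm P^n$. For a loss $\ell$ and an algorithm $A$, write
$$
R(w)=\mathbb E_Z\ell(w,Z),\qquad R_{\rm emp}(w;s)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad \Delta(S)=R(A(S))-R_{\rm emp}(A(S);S).
$$
We take $0<\delta\le1/e$, and $\lesssim$ hides universal constants.

### 1.1 Generalization and sensitivity matrices

For uniformly $\gamma$-stable algorithms, Bousquet and Elisseeff (2002) bounded $\Delta(S)$ with a stability term of order $\gamma\sqrt{n\log(1/\delta)}$. Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) brought this down to $\gamma\log n\log(1/\delta)$, and Nguyen-Cung and Nguyen (2026a) removed the factor $\log n$.

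Our starting point is Theorem 1 of Nguyen-Cung and Nguyen (2026b). Suppose that each $h_i(S)$ is centered given $Z_i$ and also given the other observations, and that replacing $Z_j$, $j\ne i$, changes it by at most $\gamma_{ij}$. Then the sensitivity matrix $\Omega=(\gamma_{ij})$ satisfies
$$
\Big\|\sum_i h_i(S)\Big\|_{L_p}\le15p\|\Omega\|_F,\qquad p\ge2. \tag{1.1}
$$

Each $\gamma_{ij}$ is a supremum of an absolute value, and both operations discard information. For example, let the $Z_i$ be uniform on $\{-1,1\}^d$ and let $h_i=n^{-1}\sum_{j\ne i}\langle Z_i,Z_j\rangle$. Both the Frobenius norm and the operator norm of $\Omega$ are of order $d$. For large $n$, however, the sum is close in law to $\chi_d^2-d$, whose $L_p$ norm is of order $\sqrt{pd}+p$.

The supremum has been relaxed in several ways. On-average stability gives bounds in expectation (Lei and Ying, 2020). Kutin and Niyogi (2002) allow an exceptional set of small probability. Deng, He and Su (2021) let the sensitivity depend on the two observations involved, but keep a supremum over the others. In Gaussian space, Chen et al. (2026) prove an analogue of (1.1) with the $L_p$ norm of a random Frobenius norm. Separately, the trace of an observed influence matrix is a classical asymptotic estimate of the expected gap (Takeuchi, 1976); see Litman and Guo (2026) for a recent estimator of this kind.

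**Question 1.** Is there an exponential bound, on arbitrary product spaces, in terms of the spectrum of a signed sensitivity matrix evaluated at the observed data?

### 1.2 Excess risk for smooth convex losses

Let the losses be convex and $L$-smooth, and let $w^\star$ minimize $R$. Suppose that $\nabla\ell(w^\star,Z)$ has norm at most $G$ and covariance $\Sigma$.

For $\mu$-strongly convex losses, the stability analysis of Klochkov and Zhivotovskiy (2021) uses a global Lipschitz constant $L_\ell$. The faster rates of Zhang, Yang and Jin (2017) for general losses need a sample size that grows with the dimension. Proposition 5 of Nguyen-Cung and Nguyen (2026b) avoids both restrictions. Under an empirical Polyak–Łojasiewicz (PL) condition and for $n\ge4L/\mu$, it bounds the excess risk of empirical minimizers by a constant times
$$
\frac L\mu\left(\frac{\operatorname{tr}\Sigma\,\log(1/\delta)}{\mu n}+\frac{G^2\log^2(1/\delta)}{\mu n^2}\right). \tag{1.2}
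$$
Their Corollary 10 removes $L/\mu$ from the first term at the price of a worst-case stability term. For full-batch gradient descent, Nikolakakis et al. (2023) dispense with $L_\ell$ in expectation. For the sample mean, in contrast with these bounds, the confidence level multiplies only the largest eigenvalue $\|\Sigma\|$.

**Question 2.** Do empirical minimization and gradient descent have the same dependence $\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)$ as the sample mean, in every dimension and without a condition number?

### 1.3 Reduction to exchanges of observations

Let $Z_1,\dots,Z_n$ be independent, not necessarily with the same law. Let $S'$ be an independent copy of $S$, and put $X=(S,S')$. For $x=(s,s')$ and $K\subseteq[n]$, let $x^K$ be obtained by exchanging $z_i$ and $z_i'$ for all $i\in K$, and let $s^K$ be its first component. For a vector $u$ and a matrix $H$, write
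$$
u[K]=\sum_{i\in K}u_i,\qquad H[K]=\sum_{i,j\in K}H_{ij}.
$$

**Definition.** Let $\mathcal E$ be a measurable set of pairs $x$. Let $u(x)\in\mathbb R^n$ and $H(x)\in\mathbb R^{n\times n}$ be measurable on $\mathcal E$, with $H(x)$ symmetric and $H_{ii}(x)\ge0$. We call $H$ an *observed sensitivity matrix for $u$ on $\mathcal E$* if
$$
u(x)[K]+u(x^K)[K]\le\tfrac12H(x)[K]+\tfrac12H(x^K)[K]\qquad\text{whenever }x,x^K\in\mathcal E. \tag{1.3}
$$

The basic example is
$$
u_i(x)=\ell(A(s),z_i')-\ell(A(s),z_i), \tag{1.4}
$$
for which $\mathbb E[\sum_iu_i\mid S]=n\Delta(S)$. The left side of (1.3) then adds, over the $2|K|$ exchanged observations, the loss when held out minus the loss when used for training. No other test point is involved. Condition (1.3) passes to subsets of $\mathcal E$, and is unchanged if a fixed function of $z$ is subtracted from the loss.

## 2 Our contribution

### 2.1 Main theorem

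We abbreviate $u=u(X)$ and $H=H(X)$, and write $u_+$ for the coordinatewise positive part.

**Theorem 1.** *Let $\lambda>0$.*

*(a) If $H$ is an observed sensitivity matrix for $u$ on $\mathcal E$, then*
$$
\mathbb E\left[\mathbf 1_{\{X\in\mathcal E,\ \lambda H\prec I\}}\det(I-\lambda H)^{1/2}\exp\Big(\lambda\sum_{i=1}^nu_i-\lambda^2\|u_+\|^2\Big)\right]\le1. \tag{2.1}
$$

*(b) Suppose that $u_i\le M$ on $\mathcal E$ for all $i$, where $M>0$, and that (1.3) is assumed only for $|K|\le4\lambda nM$. Then (2.1) holds with $2$ on the right.*

Nothing is assumed outside $\mathcal E$, or about its probability. Corollary 1 turns (2.1) into a tail bound of Freedman type, whose threshold at probability $e^{-t}$ has the form
$$
\underbrace{\tfrac12\operatorname{tr}H}_{\text{bias}}+\underbrace{2\sqrt{t\big(\|u_+\|^2+\tfrac12\|H\|_F^2\big)}}_{\text{Gaussian fluctuation}}+\underbrace{2t\,\lambda_{\max}(H)}_{\text{exponential tail}} .
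$$
This answers Question 1. The constant matrix $H=\Omega+\Omega^\top$ recovers the real-valued case of (1.1), up to its numerical constant. We do not treat Hilbert-valued sums. The matrix may involve the test sample, and Appendix A.2 shows how that sample is removed in an application.

### 2.2 Statistical consequences

**Stability near the sample.** The optimal bound for uniformly stable algorithms needs stability only within Hamming distance $O(\sqrt{n\log(1/\delta)})$ of the observed sample (Corollary 2). Distance $o(\sqrt n)$ is not enough.

**Gradient Gram matrices.** For empirical minimizers under PL, and for gradient descent on smooth convex losses, an explicit Gram matrix of gradients satisfies (1.3) (Proposition 3). Computing it requires no retraining.

**Sub-Gaussian excess risk.** Theorem 2 answers Question 2. For strongly convex empirical minimization and $n\gtrsim(L/\mu)\log(1/\delta)$, it replaces (1.2) by
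$$
\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)}{\mu n}+\frac{G^2\log^2(1/\delta)}{\mu n^2}.
$$
This sample size is necessary. For gradient descent, the total step length takes the place of $1/\mu$, and strong convexity is not needed.

### 2.3 Proof outline and organization

**Step 1: A ballot inequality.** For independent standard exponential variables $\xi_i$, we show that $\xi[K]>\frac12H[K]$ holds for all nonempty $K$ with probability at least $\det(I-H)^{1/2}$. The proof estimates the mean volume of the subdifferential of a random function on $\mathbb Z^n$.

**Step 2: Disjoint events.** We fix the $n$ pairs and put a random price on each exchange. To each of the $2^n$ splits into training and test data we attach the event that every exchange is sufficiently expensive. Condition (1.3) makes these events disjoint.

**Step 3: Their probabilities.** For Laplace prices, Step 1 bounds each probability below by $2^{-n}$ times the integrand in (2.1).

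The model for (2.1) is the Gaussian change of variables behind the formula of Ramer (1974). If $V$ is smooth and $x\mapsto x-V(x)$ is injective on $\mathcal E$, it gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|\det(I-DV)|\,e^{\langle x,V\rangle-\|V\|^2/2}\big]\le1.
$$
Chen et al. (2026, Appendix B) also use a change of variables for Gaussian concentration. Step 2 is our substitute for injectivity, and Step 1 for the Jacobian. Singling out a configuration by random weights is familiar from the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). The closest precedent for Step 1 that we know is a one-parameter formula of Vysotsky (2006), recalled in Section 5.

Section 3 collects standard tools, Section 4 proves Theorem 1, and Section 5 examines its sharpness. Section 6 states the applications, which are proved in Appendix A.

## 3 Preliminaries

The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector and the operator norm of an operator, and $\preceq$ is the semidefinite order. An event in $\mathbb R^n$ is *increasing* if it is preserved when coordinates are increased. Increasing events are positively correlated under product measures (Harris's inequality).

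If $f$ is convex and $L$-smooth on a Hilbert space, then (Nesterov, 2004, Theorem 2.1.5)
$$
\frac1{2L}\|\nabla f(w)-\nabla f(v)\|^2\le f(w)-f(v)-\langle\nabla f(v),w-v\rangle\le\frac L2\|w-v\|^2. \tag{3.1}
$$
Consequently, for $0<\eta\le1/L$, the map $w\mapsto w^+=w-\eta\nabla f(w)$ is nonexpansive, and for every $v$,
$$
2\eta\,\big(f(w^+)-f(v)\big)\le\|w-v\|^2-\|w^+-v\|^2. \tag{3.2}
$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in a separable Hilbert space, with covariance $\Sigma$ and $\|\zeta_i\|\le G$. Put $\bar\zeta=\frac1n\sum_i\zeta_i$ and $\widehat\Sigma=\frac1n\sum_i\zeta_i\otimes\zeta_i$. There is a universal $C_0\ge1$ such that, for $t\ge1$, with probability at least $1-3e^{-t}$,*
$$
\max\big\{n\|\bar\zeta\|^2,\ \operatorname{tr}\widehat\Sigma+t\|\widehat\Sigma\|\big\}\le C_0q_t,\qquad q_t=\operatorname{tr}\Sigma+t\|\Sigma\|+\frac{G^2t^2}n .
$$

*Proof.* Let $m=\mathbb E\|n\bar\zeta\|\le\sqrt{n\operatorname{tr}\Sigma}$. Bousquet's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 12.5) gives, with probability at least $1-e^{-t}$,
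$$
\|n\bar\zeta\|\le m+\sqrt{2t(n\|\Sigma\|+2Gm)}+Gt/3\lesssim\sqrt{nq_t}.
$$
Each of $n\operatorname{tr}\widehat\Sigma$ and $n\|\widehat\Sigma\|$ is a supremum of sums of independent $[0,G^2]$-valued variables. By the self-bounding inequality (ibid., Theorem 6.12), each is at most twice its mean plus $2G^2t$, with probability at least $1-e^{-t}$. Finally, bounding the operator norm by the Hilbert–Schmidt norm gives $t\,\mathbb E\|\widehat\Sigma-\Sigma\|\le tG\sqrt{\operatorname{tr}\Sigma/n}\le q_t$. ∎

## 4 Proof of Theorem 1 and its consequences

### 4.1 A multivariate ballot inequality

**Lemma 2.** *Let $H$ be symmetric, with nonnegative diagonal and $H\prec I$. If $\xi_1,\dots,\xi_n$ are independent standard exponential variables, then*
$$
\mathbb P\big\{\xi[K]>\tfrac12H[K]\ \text{ for all nonempty }K\subseteq[n]\big\}\ge\det(I-H)^{1/2}. \tag{4.1}
$$

*Proof.* Put $Q=I-H$ and $\mathcal P=\{v\in\mathbb R^n:v[K]\ge\frac12H[K]\text{ for all }K\}$. Singletons show that $\mathcal P\subseteq[0,\infty)^n$. Hyperplanes are null sets, so the left side of (4.1) equals
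$$
\pi=\int_{\mathcal P}e^{-\sum_iv_i}\,\mathrm dv.
$$

Let $\xi_{i,k}$, $i\in[n]$, $k\in\mathbb Z$, be independent standard exponential variables. Define $\phi_i:\mathbb Z\to\mathbb R$ by
$$
\phi_i(0)=\phi_i(1)=0,\qquad\phi_i(k+1)-2\phi_i(k)+\phi_i(k-1)=\xi_{i,k}.
$$
For $a\in\mathbb Z^n$, set
$$
\Phi(a)=\sum_{i=1}^n\phi_i(a_i)-\tfrac12a^\top Ha,\qquad C_a=\big\{y\in\mathbb R^n:\ a\text{ minimizes }\Phi-\langle y,\cdot\rangle\text{ on }\mathbb Z^n\big\}.
$$
We prove that $\det Q\le\mathbb E\operatorname{vol}(C_0)\le\pi^2$.

*Lower bound.* The function $b\mapsto\Phi(a+b)$ differs by an affine function from the one built in the same way from the shifted array $(\xi_{i,k+a_i})$. Adding an affine function only translates the cells. Hence $\operatorname{vol}(C_a)$ has the same law for every $a$.

By the strong law of large numbers, almost surely $\phi_i(k+1)-\phi_i(k)=k+o(|k|)$, and so $\phi_i(k)=k^2/2+o(k^2)$ as $|k|\to\infty$. Thus for every $\alpha>0$ there is a finite random $c_\alpha$ with
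$$
\big|\Phi(a)-\tfrac12a^\top Qa\big|\le\alpha\|a\|^2+c_\alpha\qquad(a\in\mathbb Z^n).
$$
Since $Q\succ0$, the cells cover $\mathbb R^n$. Let $r$ be a positive integer, let $z\in[-r,r]^n$, and suppose that $Qz\in C_a$. Comparing $a$ with a lattice point nearest to $z$ gives
$$
\tfrac12(a-z)^\top Q(a-z)\le n\|Q\|+\alpha\|a\|^2+\alpha nr^2+2c_\alpha .
$$
We have $\|a\|^2\le2\|a-z\|^2+2nr^2$, and $\alpha$ is arbitrary. Therefore $\|a-z\|=o(r)$ uniformly in $z$. For each $\varepsilon>0$, almost surely for all large $r$, the cells with $\|a\|_\infty\le(1+\varepsilon)r$ thus cover $Q[-r,r]^n$. Fatou's lemma gives
$$
\det Q\le\liminf_{r\to\infty}\frac1{(2r)^n}\sum_{\|a\|_\infty\le(1+\varepsilon)r}\mathbb E\operatorname{vol}(C_a)=(1+\varepsilon)^n\,\mathbb E\operatorname{vol}(C_0).
$$
Now let $\varepsilon\to0$.

*Upper bound.* Write $\xi=(\xi_{i,0})_{i\in[n]}$. Then
$$
\Phi(0)=0,\qquad\Phi(\mathbf 1_K)=-\tfrac12H[K],\qquad\Phi(-\mathbf 1_K)=\xi[K]-\tfrac12H[K].
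$$
If $y\in C_0$, comparison with the points $\pm\mathbf 1_K$ shows that both $v=-y$ and $v'=\xi+y$ lie in $\mathcal P$. The map $(y,\xi)\mapsto(v,v')$ preserves Lebesgue measure, and $\xi=v+v'$. Consequently,
$$
\mathbb E\operatorname{vol}(C_0)\le\int_{\mathcal P}\int_{\mathcal P}e^{-\sum_i(v_i+v_i')}\,\mathrm dv\,\mathrm dv'=\pi^2.\qquad∎
$$

### 4.2 Concentration on arbitrary product spaces

**Proof of Theorem 1.** Replacing $(u,H,M)$ by $(\lambda u,\lambda H,\lambda M)$, we may assume that $\lambda=1$. Let $F(X)$ be the integrand in (2.1). Every $X^J$, $J\subseteq[n]$, has the law of $X$. It therefore suffices to bound $2^{-n}\sum_JF(x^J)$ for each fixed $x$.

Let $\mathcal J$ consist of the sets $J$ with $x^J\in\mathcal E$ and $H(x^J)\prec I$. For these, write $u^J=u(x^J)$ and $H^J=H(x^J)$. Let $T_1,\dots,T_n$ be independent with density $\frac12e^{-|t|}$, and define
$$
V_i^J=\begin{cases}u_i^J+T_i,&i\notin J,\\ u_i^J-T_i,&i\in J,\end{cases}\qquad W_J=\big\{V^J[K]>\tfrac12H^J[K]\text{ for all nonempty }K\big\}.
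$$

*The events $W_J$ are disjoint.* Let $J\ne J'$ belong to $\mathcal J$, and let $K=J\triangle J'$, so that $x^{J'}=(x^J)^K$. The prices cancel on $K$:
$$
V_i^J+V_i^{J'}=u_i^J+u_i^{J'}\qquad(i\in K). \tag{4.2}
$$
On $W_J\cap W_{J'}$ we would have $u^J[K]+u^{J'}[K]>\frac12H^J[K]+\frac12H^{J'}[K]$, contrary to (1.3). Hence $\sum_{J\in\mathcal J}\mathbb P(W_J)\le1$.

*The probability of $W_J$.* The density of $T_i$ at $t$ is at most $\mathbb P\{T_i>t\}$, so $\mathbb P\{T_i>t+a\}\ge e^{-a}\mathbb P\{T_i>t\}$ for all $a\ge0$. Conditionally on all of them being positive, the variables $V_i^J$ are therefore independent, and each stochastically dominates a standard exponential variable. The event $W_J$ is increasing in $V^J$, so Lemma 2 gives
$$
\mathbb P(W_J)\ge\det(I-H^J)^{1/2}\prod_{i=1}^n\mathbb P\{T_i>-u_i^J\}. \tag{4.3}
$$
Let $g(a)=\log(2\,\mathbb P\{T_1>-a\})$. For $a\le0$ we have $g(a)=a$. For $a\ge0$ we have $g(a)=\log(2-e^{-a})$, with
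$$
g(0)=0,\qquad g'(0)=1,\qquad g''(a)=-\frac{2e^a}{(2e^a-1)^2}\ge-2.
$$
Thus $g(a)\ge a-a_+^2$ on $\mathbb R$, and $\mathbb P(W_J)\ge2^{-n}F(x^J)$. Summing over $J$ proves (a).

*Small groups.* For (b), let $W_J'$ be the intersection of $W_J$ with the event that at most $4nM$ indices satisfy $V_i^J\le2M$. On $W_J'\cap W_{J'}'$ all coordinates of $V^{J'}$ are positive. By (4.2), $V_i^J\le2M$ for all $i\in K$, and hence $|K|\le4nM$. Condition (1.3) applies to this $K$, so the events $W_J'$ are disjoint.

The added event is increasing. For standard exponential variables it has probability at least $1/2$, by Markov's inequality. By Harris's inequality, $\mathbb P(W_J')$ is at least half the right side of (4.3). This proves (b). ∎

### 4.3 Consequences of the determinant inequality

**Corollary 1.** *Let $H$ be an observed sensitivity matrix for $u$ on $\mathcal E$, and let $\sigma,b,t>0$. The probability that*
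$$
X\in\mathcal E,\qquad H\preceq bI,\qquad\|u_+\|^2+\tfrac12\|H\|_F^2\le\sigma^2,\qquad\sum_iu_i\ge\tfrac12\operatorname{tr}H+2\sigma\sqrt t+2bt
$$
*all hold is at most $e^{-t}$.*

*Proof.* Take $\lambda=\min\{\sqrt t/\sigma,1/(2b)\}$, and apply $\log(1-a)\ge-a-a^2$, valid for $a\le1/2$, to the eigenvalues of $\lambda H$. On the stated event, the logarithm of the integrand in (2.1) is at least
$$
\lambda(2\sigma\sqrt t+2bt)-\lambda^2\sigma^2\ge\lambda(\sigma\sqrt t+2bt)\ge t.
$$
Markov's inequality completes the proof. ∎

**Remark 1 (worst-case matrices).** Let the $h_i$ in (1.1) be real-valued, and put $u_i(x)=h_i(s)-h_i(s^{\{i\}})$. For $i\in K$,
$$
u_i(x)+u_i(x^K)=\big(h_i(s)-h_i(s^{K\setminus\{i\}})\big)+\big(h_i(s^K)-h_i(s^{\{i\}})\big)\le2\sum_{j\in K\setminus\{i\}}\gamma_{ij}.
$$
Thus $H=\Omega+\Omega^\top$ satisfies (1.3), and its trace is zero. The bounded differences inequality given $Z_i$, followed by Minkowski's inequality, bounds the $L_p$ norm of $\|u\|$ by $C\sqrt p\|\Omega\|_F$. Corollary 1, applied to $\pm h_i$, then gives $|\sum_iu_i|\lesssim t\|\Omega\|_F$ with probability at least $1-3e^{-t}$ for $t\ge2$. Since $\mathbb E[\sum_iu_i\mid S]=\sum_ih_i(S)$, integration and Jensen's inequality recover (1.1) with another constant.

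## 5 Sharpness

### 5.1 The constants and the determinant

**Proposition 1.** *In (2.1), neither the exponent $1/2$ nor the coefficient of $\lambda^2\|u_+\|^2$ can be decreased. Moreover, for $H=\frac an(\mathbf 1\mathbf 1^\top+I)$ with $0<a<1$, both sides of (4.1) converge to $\sqrt{1-a}\,e^{-a/2}$ as $n\to\infty$.*

*Proof.* Let $n=1$. The choice $u\equiv1$, $H\equiv2$ satisfies (1.3), and $(1-2\lambda)^\beta e^{\lambda-\lambda^2}\le1$ for small $\lambda$ forces $\beta\ge1/2$. For a continuous law on $\mathbb R$, the choice $u=\operatorname{sign}(z'-z)$, $H=0$ also satisfies (1.3). Here $\frac12(e^{\lambda-c\lambda^2}+e^{-\lambda})\le1$ for small $\lambda$ forces $c\ge1$.

For the last assertion,
$$
\det(I-H)=(1-a-a/n)(1-a/n)^{n-1}\to(1-a)e^{-a}.
$$
The event in (4.1) says that, for each $k$, the $k$ smallest of the $n\xi_i$ sum to more than $ak(k+1)/2$. For fixed $m$, the $m$ smallest converge in law to the first $m$ positions $U_1,\dots,U_m$ of a walk with standard exponential steps. Letting $m\to\infty$, the upper limit of the probability is at most
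$$
\mathbb P\Big\{\sum_{i\le k}U_i\ge\frac{ak(k+1)}2\text{ for all }k\ge1\Big\}=\sqrt{1-a}\,e^{-a/2}.
$$
The equality is the formula of Vysotsky (2006). Lemma 2 supplies the matching lower limit. ∎

Corollary 1 is also accurate in the example of Section 1.1. Take $u_i=\langle\bar Z,Z_i-Z_i'\rangle$, where $\bar Z$ is the sample mean. Then (1.3) holds with equality for $H_{ij}=\frac1n\langle Z_i-Z_i',Z_j-Z_j'\rangle$. As $n\to\infty$, the $d$ nonzero eigenvalues of $H$ tend to $2$, and $\|u\|^2\le n\|\bar Z\|^2\|H\|$. The resulting bound is $d+O(\sqrt{dt}+t)$.

On the other hand, $\sum_iu_i$ converges in law to $\langle g,g-g'\rangle$ for independent standard Gaussian vectors $g,g'$. By symmetry of $g'$, its upper tail is at least half that of $\chi_d^2$.

### 5.2 The size of the groups

Condition (1.3) cannot be reduced to a test of single replacements.

**Proposition 2.** *Let $k_n=o(\sqrt n)$ and $C>0$. There is a learning problem with losses in $[0,1]$ such that, for large $n$, both of the following hold with probability at least $1/2$: no replacement of at most $k_n$ observations changes $A(S)$, and $\Delta(S)\ge C/\sqrt n$.*

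*Proof.* Let $Z$ be uniform on $[m]\times\{-1,1\}$, and let $N_j$ be the sum of the labels observed in cell $j$. Predict the sign of $N_j$ in that cell, with a fixed rule for ties, and use the zero-one loss. Then $\Delta(S)=\sum_j|N_j|/(2n)$.

By the central limit theorem, $(N_j\sqrt{m/n})_{j\le m}$ converges to a standard Gaussian vector $g$. Hence $\min_j|N_j|>2k_n$ with probability tending to one, which gives the first property. Also, $\sqrt n\,\Delta(S)$ converges in law to $\sum_j|g_j|/(2\sqrt m)$. For large $m$, this exceeds $C$ with probability at least $3/4$. ∎

## 6 Applications to statistical learning

From now on $S\sim\mathrm P^n$, and all losses and algorithms are measurable.

### 6.1 Stability near the observed sample

**Corollary 2.** *Let $0\le\ell\le M$ and $t=\log(4/\delta)$. Let $\mathcal G$ be a measurable set of samples $s$ such that*
$$
\sup_z|\ell(A(s),z)-\ell(A(\tilde s),z)|\le\gamma k
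$$
*whenever $\tilde s$ differs from $s$ in $k\le4\sqrt{nt}$ observations. Then*
$$
\mathbb P\Big\{S\in\mathcal G,\ \Delta(S)>\tfrac83\gamma t+2M\sqrt{t/n}\Big\}\le\delta.
$$

By Proposition 2, the radius cannot be $o(\sqrt n)$. Up to constants, this corollary could also be derived from the bound of Nguyen-Cung and Nguyen by a Lipschitz extension argument. The next two results use the full matrix.

### 6.2 Gradient Gram matrices

Let the losses be differentiable on a separable Hilbert space $\mathcal H$. For $x=(s,s')$ and $w\in\mathcal H$, let $\Gamma_x(w)$ be the Gram matrix of the vectors $\nabla\ell(w,z_i')-\nabla\ell(w,z_i)$, $i\in[n]$.

**Proposition 3.** *(a) Let $\mathcal G$ be a measurable set of samples $s$ for which $A(s)$ minimizes $R_{\rm emp}(\cdot;s)$ and the PL inequality*
$$
R_{\rm emp}(w;s)-R_{\rm emp}(A(s);s)\le\frac{\|\nabla R_{\rm emp}(w;s)\|^2}{2\mu}
$$
*holds for all $w$. Then $H(x)=\Gamma_x(A(s))/(\mu n)$ is an observed sensitivity matrix for (1.4) on $\{x:s\in\mathcal G\}$.*

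*(b) Let the losses be convex and $L$-smooth. Fix $w_0\in\mathcal H$, $0<\eta\le1/L$ and $N\ge1$, and let $w_{k+1}=w_k-\eta\nabla R_{\rm emp}(w_k;s)$. Then (1.3) holds for all $x$ and $K$ with*
$$
u_i(x)=\frac1N\sum_{k=0}^{N-1}\big(\ell(w_k,z_i')-\ell(w_k,z_i)\big),\qquad H(x)=\frac\eta n\sum_{k=0}^{N-1}\Gamma_x(w_k).
$$

Part (a) needs neither convexity nor a unique minimizer. Sums of gradient inner products along a trajectory, as in (b), were proposed by Pruthi et al. (2020) as a first-order approximation to influence. In (1.3) they give an upper bound with no remainder.

### 6.3 Sub-Gaussian excess risk

Let each $\ell(\cdot,z)$ be convex and $L$-smooth on $\mathcal H$, and let $R$ attain a finite minimum $R^\star$ at $w^\star$. Suppose that $\|\nabla\ell(w^\star,z)\|\le G$ for all $z$, and let $\Sigma$ be the covariance of $\nabla\ell(w^\star,Z)$. We consider two algorithms.

- **Gradient descent:** $A(S)=\frac1N\sum_{k<N}w_k$, with the iterates of Proposition 3(b). Put $\tau=\eta N$ and $D=\|w_0-w^\star\|$.
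- **Empirical minimization:** the losses are also $\mu$-strongly convex, and $A(S)$ minimizes $R_{\rm emp}$. Put $\tau=1/\mu$ and $D=0$.

**Theorem 2.** *There is a universal constant $C$ such that, if $n\ge CL\tau\log(1/\delta)$, then either algorithm satisfies, with probability at least $1-\delta$,*
$$
R(A(S))-R^\star\le C\left(\frac{D^2}\tau+\tau\,\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)}n+\tau\,\frac{G^2\log^2(1/\delta)}{n^2}\right). \tag{6.1}
$$

For gradient descent, the best admissible $\tau$ gives a bound of order
$$
D\sqrt{\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)}n}+\frac{(GD+LD^2)\log(1/\delta)}n .
$$
Uniform stability (Hardt, Recht and Singer, 2016) combined with (1.1) gives instead the term $\tau L_\ell^2\log(1/\delta)/n$, where $L_\ell$ must bound the gradients along all possible trajectories.

The covariance term in (6.1) is attained by $\ell(w,z)=\frac\mu2\|w\|^2+\langle z,w\rangle$ with $Z$ centered, for which empirical minimization has excess risk $\|\bar Z\|^2/(2\mu)$. Appendix A.3 shows that the sample size condition is necessary for empirical minimization. The earlier bound (1.2) remains applicable to nonconvex losses and down to $n=4L/\mu$.

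## References

- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR* 2.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang (2026). Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851.
- Z. Deng, H. He and W. Su (2021). Toward better generalization bounds with locally elastic stability. *ICML*.
- V. Feldman and J. Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- M. Hardt, B. Recht and Y. Singer (2016). Train faster, generalize better. *ICML*.
- Y. Klochkov and N. Zhivotovskiy (2021). Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. arXiv:2103.12024.
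- S. Kutin and P. Niyogi (2002). Almost-everywhere algorithmic stability and generalization error. *UAI*.
- Y. Lei and Y. Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- E. Litman and G. Guo (2026). A theory of generalization in deep learning. arXiv:2605.01172.
- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- T. Nguyen-Cung and B. T. Nguyen (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- T. Nguyen-Cung and B. T. Nguyen (2026b). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.
- K. Nikolakakis, F. Haddadpour, A. Karbasi and D. Kalogerias (2023). Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. *ICLR*.
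- G. Pruthi, F. Liu, S. Kale and M. Sundararajan (2020). Estimating training data influence by tracing gradient descent. *NeurIPS*.
- R. Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- K. Takeuchi (1976). Distribution of information statistics and validity criteria of models. *Mathematical Sciences* 153 (in Japanese).
- V. Vysotsky (2006). The area of exponential random walk and partial sums of uniform order statistics. arXiv:math/0612490.
- L. Zhang, T. Yang and R. Jin (2017). Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. arXiv:1702.02030.

## Appendix A. Proofs for Section 6

### A.1 Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** Use (1.4) on $\mathcal E=\{x:s\in\mathcal G\}$. For $|K|\le4\sqrt{nt}$, the left side of (1.3) is at most $2\gamma|K|^2$, so we take $H=2\gamma\mathbf 1\mathbf 1^\top$. Let
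$$
\lambda=\min\Big\{\frac3{8n\gamma},\ \frac1M\sqrt{\frac tn}\Big\}.
$$
Then $\det(I-\lambda H)\ge1/4$ and $4\lambda nM\le4\sqrt{nt}$. Theorem 1(b) and Jensen's inequality over $S'$ give
$$
\mathbb E\big[\mathbf 1_{\{S\in\mathcal G\}}e^{\lambda n\Delta(S)}\big]\le4e^{\lambda^2nM^2}.
$$
Apply Markov's inequality and note that $\lambda M^2+t/(\lambda n)\le\frac83\gamma t+2M\sqrt{t/n}$. ∎

**Proof of Proposition 3.** Fix $x$ and $K$, and put $f=R_{\rm emp}(\cdot;s)$ and $\tilde f=R_{\rm emp}(\cdot;s^K)$. For every $w$,
$$
n^2\|\nabla\tilde f(w)-\nabla f(w)\|^2=\Gamma_x(w)[K]=\Gamma_{x^K}(w)[K]. \tag{A.1}
$$
Define $\Psi(w,\tilde w)=\tilde f(w)-\tilde f(\tilde w)+f(\tilde w)-f(w)$.

(a) Let $s,s^K\in\mathcal G$, $w=A(s)$ and $\tilde w=A(s^K)$. The left side of (1.3) equals $n\Psi(w,\tilde w)$. By the two PL inequalities, it is at most
$$
\frac n{2\mu}\big(\|\nabla\tilde f(w)\|^2+\|\nabla f(\tilde w)\|^2\big).
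$$
Since $\nabla f(w)=\nabla\tilde f(\tilde w)=0$, the claim follows from (A.1).

(b) Let $w_k$ and $\tilde w_k$ be the iterates for $f$ and $\tilde f$. The left side of (1.3) equals $\frac nN\sum_{k<N}\Psi(w_k,\tilde w_k)$. Put $d_k=w_k-\tilde w_k$ and
$$
e_k=\nabla f(w_k)-\nabla\tilde f(\tilde w_k),\qquad g_k=\nabla(\tilde f-f)(w_k),\qquad\tilde g_k=\nabla(\tilde f-f)(\tilde w_k).
$$
The lower bound in (3.1), applied to both functions, and $\eta\le1/L$ give
$$
\Psi(w_k,\tilde w_k)\le\langle e_k+g_k+\tilde g_k,d_k\rangle-\frac\eta2\|e_k+g_k\|^2-\frac\eta2\|e_k+\tilde g_k\|^2 .
$$
Since $d_{k+1}=d_k-\eta e_k$,
$$
\langle e_k,d_k\rangle=\frac{\|d_k\|^2-\|d_{k+1}\|^2}{2\eta}+\frac\eta2\|e_k\|^2.
$$
Also $\|e_k\|^2\le\|e_k+g_k\|^2+\|g_k\|^2+\|e_k+\tilde g_k\|^2+\|\tilde g_k\|^2$. Summing over $k$ and using $d_0=0$, we obtain
$$
\sum_{k<N}\Psi(w_k,\tilde w_k)\le\sum_{k<N}\Big(\|g_k\|\|d_k\|+\frac\eta2\|g_k\|^2\Big)+\sum_{k<N}\Big(\|\tilde g_k\|\|d_k\|+\frac\eta2\|\tilde g_k\|^2\Big).
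$$
The gradient step for $\tilde f$ is nonexpansive, so $\|d_k\|\le\eta\sum_{j<k}\|g_j\|$. The first sum on the right is therefore at most
$$
\frac\eta2\Big(\sum_{k<N}\|g_k\|\Big)^2\le\frac{\eta N}2\sum_{k<N}\|g_k\|^2.
$$
The gradient step for $f$ gives the same bound for the second sum, with $\tilde g_k$ in place of $g_k$. Multiply by $n/N$ and use (A.1). ∎

### A.2 Proof of Theorem 2

Put $t=3+\log(1/\delta)\ge4$ and $\theta=1/1600$. For $C$ large enough, the hypothesis gives $L\tau t\le\theta n$.

Let $\zeta(z)=\nabla\ell(w^\star,z)$. Smoothness and the bound on $\zeta$ justify differentiating under the expectation, so $\mathbb E\zeta(Z)=0$. Write $\zeta_i=\zeta(Z_i)$ and $\zeta_i'=\zeta(Z_i')$. With the notation of Lemma 1, define
$$
\rho=\frac{D^2}\tau+\tau\|\bar\zeta\|^2,\qquad\varepsilon=\frac{D^2}\tau+\frac{C_0\tau q_t}n .
$$
Then $\mathbb E\rho\le\varepsilon$, and $\varepsilon$ has the order of the right side of (6.1).

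Let $\operatorname{avg}$ denote the average over $w=w_0,\dots,w_{N-1}$ for gradient descent, and evaluation at $w=A(S)$ for empirical minimization. Put $v=\operatorname{avg}(w-w^\star)$ and
$$
B(z)=\operatorname{avg}\big(\ell(w,z)-\ell(w^\star,z)-\langle\zeta(z),w-w^\star\rangle\big),\qquad Y=\mathbb E_ZB(Z).
$$
By convexity, $B\ge0$ and $R(A(S))-R^\star\le Y$. We show that $\mathbb P\{Y>\varepsilon/\theta\}\le\delta$.

**Deterministic estimates.** For every sample,
$$
\|v\|^2\le2\tau\rho,\qquad B\le L\tau\rho,\qquad\frac1n\sum_iB(Z_i)\le2\rho,\qquad|\langle\bar\zeta,v\rangle|\le2\rho. \tag{A.2}
$$
Indeed, every $w$ in the average satisfies $\|w-w^\star\|\le D+\tau\|\bar\zeta\|\le\sqrt{2\tau\rho}$. For gradient descent this holds because each step is nonexpansive and moves $w^\star$ by $\eta\|\bar\zeta\|$. For empirical minimization it follows from strong convexity. Together with (3.1), this gives all of (A.2) except the third bound.

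For empirical minimization, the third bound follows from $R_{\rm emp}(A(S))\le R_{\rm emp}(w^\star)$ and the fourth bound. For gradient descent, telescope (3.2) over the iterates $w_1,\dots,w_{N-1}$ and use the upper bound in (3.1) at $w_0$. This gives
$$
\frac1n\sum_iB(Z_i)\le\frac{D^2}\tau+\|\bar\zeta\|\big(D+\tau\|\bar\zeta\|\big)\le2\rho.
$$

**The observed matrix.** Subtract $\ell(w^\star,z)$ from the loss. By Proposition 3, condition (1.3) holds everywhere with
$$
u_i=\langle\zeta_i'-\zeta_i,v\rangle+B(Z_i')-B(Z_i),\qquad H=\frac\tau n\operatorname{avg}\Gamma_X(w).
$$
Let $\Gamma_\star=\Gamma_X(w^\star)$. Split each gradient into its value at $w^\star$ and a remainder. By (3.1), $\operatorname{avg}\|\nabla\ell(w,z)-\zeta(z)\|^2\le2LB(z)$. Hence the averaged Gram matrix $\Gamma_1$ of the differences of remainders satisfies
$$
0\preceq H\preceq\frac{2\tau}n(\Gamma_\star+\Gamma_1),\qquad\operatorname{tr}\Gamma_1\le4L\sum_i\big(B(Z_i)+B(Z_i')\big). \tag{A.3}
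$$

**A bound in expectation.** All the variables above are bounded. Taking expectations in (1.3) with $K=\{i\}$ gives $\mathbb E\sum_iu_i\le\frac12\mathbb E\operatorname{tr}H$. By (A.2) and (A.3),
$$
n(\mathbb EY-4\varepsilon)\le2\tau\operatorname{tr}\Sigma+4L\tau(2\varepsilon+\mathbb EY).
$$
Since $\tau\operatorname{tr}\Sigma\le n\varepsilon$ and $4L\tau\le n/2$, we obtain $\mathbb EY\le14\varepsilon$. In particular, we may assume that $\varepsilon>0$.

**One level of the excess risk.** Let $\mathcal A$ be the set of samples satisfying the conclusion of Lemma 1. On $\mathcal A$ we have $\rho\le\varepsilon$. Fix $y\ge\varepsilon/\theta$, and define $\mathcal A_y=\mathcal A\cap\{y<Y\le2y\}$ and
$$
\mathcal E=\Big\{S\in\mathcal A_y,\ S'\in\mathcal A,\ \sum_iB(Z_i')\le3ny,\ \sum_iu_i\ge\frac{ny}4\Big\}.
$$

Condition on a sample in $\mathcal A_y$. By (A.2), $B\le\theta^2ny/t$. The sums $\sum_iB(Z_i')$ and $\sum_i\langle\zeta_i',v\rangle$ have means $nY$ and $0$. Each has variance at most $2\theta^2n^2y^2$; for the second we use $\tau\|\Sigma\|\le n\varepsilon$. By Chebyshev's inequality, with probability at least $1-64\theta^2-3e^{-t}\ge1/2$, both sums are within $ny/4$ of their means and $S'\in\mathcal A$. In that case
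$$
\sum_iB(Z_i')\le3ny,\qquad\sum_iu_i\ge\frac{ny}2-4n\varepsilon\ge\frac{ny}4.
$$
Therefore $\mathbb P(\mathcal A_y)\le2\,\mathbb P(\mathcal E)$.

The nonzero eigenvalues of $\Gamma_\star$ are those of $\sum_i(\zeta_i'-\zeta_i)^{\otimes2}\preceq2n(\widehat\Sigma+\widehat\Sigma')$, where $\widehat\Sigma'$ is computed from $S'$. On $\mathcal E$, it follows that $\operatorname{tr}\Gamma_\star+t\|\Gamma_\star\|\le4n^2\varepsilon/\tau$. Moreover, $\operatorname{tr}\Gamma_1\le16Lny$ there. Thus (A.2) and (A.3) give
$$
\operatorname{tr}H+t\|H\|\le8n\varepsilon+64L\tau ty\le72\,\theta ny,
$$
$$
\|u_+\|^2\le2\|\Gamma_\star\|\|v\|^2+2\sum_iB(Z_i')^2\le\frac{22\,\theta^2n^2y^2}t .
$$
The first inequality also gives $\frac12\|H\|_F^2\le\frac12\|H\|\operatorname{tr}H\le648\,\theta^2n^2y^2/t$.

Apply Corollary 1 at level $2t$, with $b=72\theta ny/t$ and $\sigma=26\theta ny/\sqrt t$. On $\mathcal E$, its threshold is at most
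$$
(36+52\sqrt2+288)\,\theta ny<\frac{ny}4.
$$
Hence $\mathbb P(\mathcal E)\le e^{-2t}$ and $\mathbb P(\mathcal A_y)\le2e^{-2t}$.

**Summing over levels.** Take $y=2^j\varepsilon/\theta$ for $0\le j<\lceil2t\rceil$. Above the last level, use $\mathbb EY\le14\varepsilon$ and Markov's inequality. We obtain
$$
\mathbb P\{Y>\varepsilon/\theta\}\le3e^{-t}+2(2t+1)e^{-2t}+14\theta\,4^{-t}\le5e^{-t}\le\delta.\qquad∎
$$

### A.3 Necessity of the sample size condition

Let $n\ge256$, $t=\log(1/\delta)\in[16,n]$ and $L\ge2\mu$. Let $Z=(\sigma,\beta)$, where $\sigma$ is a Rademacher variable and $\beta$ is an independent Bernoulli variable with mean $q=t/(4n)$. The loss
$$
\ell(w,z)=\tfrac12\big(\mu+\beta(L-\mu)\big)w^2-\sigma w,\qquad w\in\mathbb R,
$$
is $L$-smooth and $\mu$-strongly convex, with $w^\star=0$ and $\Sigma=G=1$. The right side of (6.1) is of order $t/(\mu n)$.

Lemma 9 of Nguyen-Cung and Nguyen (2026b) states that, in this range, $\mathbb P\{\sum_i\sigma_i\ge\sqrt{nt}/64\}\ge e^{-t/2}$. Independently, all the $\beta_i$ vanish with probability $(1-q)^n\ge e^{-t/3}$. Both events occur with probability greater than $\delta$. The empirical minimizer is then $\sum_i\sigma_i/(\mu n)$, and
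$$
R(A(S))-R^\star\ge\tfrac12q(L-\mu)A(S)^2\gtrsim\frac{Lt}{\mu n}\cdot\frac t{\mu n}.
$$
Thus (6.1) fails once $Lt/(\mu n)$ exceeds a sufficiently large constant. ∎
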